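# Epistemic Independence and the Vapnik–Chervonenkis Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the sample means of finite-valued variables lie close to the intervals given by their lower and upper previsions, simultaneously for a whole class of gambles. Our central result is that the symmetrisation inequality of empirical process theory holds under epistemic independence, with its classical constant, and that it fails for some marginals under any weaker collection of many-to-one irrelevance judgements. It follows that, for every class of $[0,1]$-valued gambles and every sample size, the expected uniform error under the independent natural extension, in the worst case over all marginals, is at most 17 times the worst case for i.i.d. sampling. We then determine all collections of many-to-one judgements under which the Vapnik–Chervonenkis theorem holds uniformly over subsamples. Finally, for classes of events of Vapnik–Chervonenkis dimension $d$, it is enough that the past of each variable, together with any $2d$ later variables, be irrelevant to it, whereas $2d-2$ later variables are not always enough.

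**Key words:** Epistemic independence, independent natural extension, productivity, symmetrisation, uniform law of large numbers, Vapnik–Chervonenkis dimension.

## 1 Motivation

Independence can be introduced formally, as factorisation of a probability model, or epistemically, as the judgement that some variables are irrelevant to others. De Cooman, Miranda and Zaffalon [9] connected these approaches for coherent lower previsions. They showed that the least-committal epistemically independent model, the *independent natural extension*, is strongly factorising, and therefore *productive*. From this they obtained a weak law of large numbers.

That law concerns gambles fixed before the data are seen, and it already holds when only the past of each variable is irrelevant to it [6,8]. Statistics needs more, because the gamble of interest, such as the loss of a fitted classifier, is chosen after looking at the data. For independent and identically distributed (i.i.d.) variables, this need is met by the Vapnik–Chervonenkis (VC) theorem [18] and the symmetrisation inequality behind it [12]. Their usual proofs exchange observations with those of an independent copy of the sample. This is not possible for the independent natural extension, which in general is not a lower envelope of product models [20, Sec. 9.3.4]. So we ask whether judgements of irrelevance can support distribution-free statistics, and if so, which judgements are needed.

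After fixing notation in Sec. 2, we show in Sec. 3 that epistemic independence is sufficient. The symmetrisation inequality holds for every productive lower prevision and every many-to-one independent product. For any class of $[0,1]$-valued gambles, the worst-case uniform error is then of the same order as for i.i.d. sampling. In particular, it is $O(\sqrt{d/n})$ for $n$ observations and events of VC dimension $d$, however many values the variables can assume. Distribution-free guarantees for statistical procedures also carry over, provided the loss is convex and Lipschitz in the sampling distribution.

In Sec. 4 we prove two converses. The symmetrisation inequality fails for some marginals as soon as one many-to-one judgement is dropped. And the VC theorem holds uniformly over subsamples exactly when all large sets of variables contain large epistemically independent subsets. Among patterns of judgements that depend only on the order of the variables, this leaves epistemic independence alone.

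In Sec. 5 we ask how much of the future must be irrelevant, together with the past, for classes of a given VC dimension $d$. We show that $2d$ later variables suffice, and that $2d-2$ do not. We leave the case of $2d-1$ open.

The closest earlier results are the laws of large numbers in [6,8,9], which are not uniform. Credal learning theory [3] gives uniform bounds, but for samples that are i.i.d. from one element of a credal set. Uniform laws for dependent data are known under ergodicity [1] and under Dobrushin-type conditions [7]. The elements of the credal set of an independent natural extension need satisfy neither. Uniform martingale laws [15] centre at conditional means, and require finite sequential dimensions, which even intervals do not have. Online learning with conditional distributions in a given set is studied in [2], where one conditions on the past only. We credit the techniques we borrow where they are used.

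We assume familiarity with the basics of coherent lower previsions [20].

## 2 Set-up and Basic Notation

### 2.1 Irrelevance Structures

Let $N$ be a non-empty finite subset of $\mathbb N$, and $n:=|N|$. The variables $X_i$, $i\in N$, assume values in a common finite set $\mathscr X$, and $X_I:=(X_i)_{i\in I}$. Each $X_i$ has a marginal coherent lower prevision $\underline P_i$, with conjugate upper prevision $\overline P_i$ and credal set $\mathscr M_i$. We identify linear previsions with probability distributions, and events $A$ with their indicators $\mathbb I_A$. The point mass at $x$ is $\delta_x$. We write $\underline E_N$ for the independent natural extension of the marginals, and $\underline S_N$ for their strong product. The symbols $\Pr$ and $\mathbb E$ refer to auxiliary precise randomness.

**Definition 1 (Irrelevance structure).** *A* judgement *is a pair $(I,o)$, with $o\in\mathbb N$ and $I$ a finite subset of $\mathbb N\setminus\{o\}$. It states that $X_I$ is epistemically irrelevant to $X_o$, and it lies* within $N$ *if $I\cup\{o\}\subseteq N$. An* irrelevance structure *is a set $\mathscr J$ of judgements that contains every $(\emptyset,o)$ and is closed under replacing $I$ by a subset. We call $N$* independent *for $\mathscr J$ if all judgements within $N$ belong to $\mathscr J$.*

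Given $N$ and the marginals, let $\mathscr M_{\mathscr J}$ be the set of linear previsions $Q$ on $\mathscr X^N$ such that

$$Q\big(\mathbb I_{\{x_I\}}[g(X_o)-\underline P_o(g)]\big)\ge0 \tag{1}$$

for all $(I,o)\in\mathscr J$ within $N$, all $x_I\in\mathscr X^I$ and all gambles $g$ on $\mathscr X$. Equivalently, the conditional distribution of $X_o$ given $x_I$ belongs to $\mathscr M_o$ whenever $Q(x_I)>0$. The upper envelope of $\mathscr M_{\mathscr J}$ is denoted by $\overline E_{\mathscr J}$.

The set $\mathscr M_{\mathscr J}$ contains all products of elements of the $\mathscr M_i$. Judgements involving further variables put no extra constraint on $X_N$, because we can extend $Q$ to those variables by taking a product.

The structure $\mathscr E$ of all judgements expresses epistemic (many-to-one) independence.

**Proposition 1.** *The credal set of $\underline E_N$ is $\mathscr M_{\mathscr E}$. It includes the credal set of every many-to-one independent product of the $\underline P_i$, and that of every productive coherent lower prevision with these marginals.*

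*Proof.* Productivity of $\underline P_N$ means that $\underline P_N(f[g-\underline P_N(g)])\ge0$ whenever $f\ge0$ and $g$ depend on disjoint sets of variables. So it implies Eq. (1) for every $Q$ dominating $\underline P_N$. Now $\underline E_N$ is productive, and is the smallest many-to-one independent product [9, Thms. 2 and 5]. It remains to show that any $Q\in\mathscr M_{\mathscr E}$ dominates $\underline E_N$. By [9, Thm. 3], $\underline E_N(f)$ is the supremum, over all gambles $h_i$ on $\mathscr X^N$, of

$$\min_{z\in\mathscr X^N}\Big[f(z)-\sum_{i\in N}\big[h_i(z)-\underline P_i(h_i(\cdot,z_{N\setminus\{i\}}))\big]\Big].$$

By Eq. (1), each term in the sum has non-negative prevision under $Q$. Hence this minimum is at most $Q(f)$. ∎

### 2.2 Uniform Laws

Let $\mathscr F$ be a non-empty class of maps from a possibly infinite set $\Omega$ to $[0,1]$. The set $\mathscr X$ will be an arbitrary finite subset of $\Omega$, so no measurability questions arise. For a finitely supported signed measure $\mu$, let $\|\mu\|:=\sup_{f\in\mathscr F}|\mu(f)|$. Define the empirical distribution and the average credal set by

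$$\hat P:=\frac1n\sum_{i\in N}\delta_{X_i},\qquad \mathscr M_{\rm av}:=\Big\{\frac1n\sum_{i\in N}P_i\colon P_i\in\mathscr M_i\Big\}.$$

We use two measures of error, both gambles on $\mathscr X^N$:

$$D_{\mathscr F}:=\sup_{f\in\mathscr F}\ \min_{P\in\mathscr M_{\rm av}}|\hat P(f)-P(f)|,\qquad D^*_{\mathscr F}:=\min_{P\in\mathscr M_{\rm av}}\|\hat P-P\|.$$

The first is the largest distance from a sample mean to its interval $[\frac1n\sum_i\underline P_i(f),\frac1n\sum_i\overline P_i(f)]$. The second asks for a single precise model that explains all the sample means, so $D_{\mathscr F}\le D^*_{\mathscr F}$.

**Definition 2 (Uniform law).** *Let $\Delta_n^{\mathscr J}(\mathscr F)$ be the supremum of $\overline E_{\mathscr J}(D_{\mathscr F})$ over all $N\subseteq\mathbb N$ of size $n$, all finite $\mathscr X\subseteq\Omega$ and all marginals. We say that $\mathscr F$* obeys the uniform law under $\mathscr J$ *if $\Delta_n^{\mathscr J}(\mathscr F)\to0$.*

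The classical counterpart $\Delta_n^{\rm iid}(\mathscr F)$ is the supremum of $\mathbb E\|\hat P-P\|$ for an i.i.d. sample of size $n$ from a finitely supported $P$. Throughout, the $\sigma_i$ are independent uniform signs, and

$$R_n(\mathscr F):=\sup_{x\in\Omega^n}\mathbb E_\sigma\Big\|\frac1n\sum_{i=1}^n\sigma_i\delta_{x_i}\Big\|.$$

A class of events $\mathscr A$ *shatters* a finite set $Y$ if every subset of $Y$ has the form $A\cap Y$ with $A\in\mathscr A$. Its *VC dimension* is the supremum of the sizes of the sets it shatters.

Besides the minimax theorem and Ramsey's theorem, we use the following classical facts.

- **F1** [18; 19, Sec. 8.3]. There is an absolute constant $C$ such that $R_n(\mathscr A)\le C\sqrt{d/n}$ if $\mathscr A$ has VC dimension at most $d$, where $d\ge1$. If its VC dimension is infinite, then $\Delta_n^{\rm iid}(\mathscr A)\not\to0$.
- **F2** [14]. If flipping one of $n$ signs changes $W(\sigma)$ by at most $c$, then $\mathbb E_\sigma e^{\lambda(W-\mathbb E_\sigma W)}\le e^{\lambda^2nc^2/8}$ for all real $\lambda$.
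- **F3** [14]. Let $W_1,\dots,W_m$ be $[0,1]$-valued, and let the conditional mean of $W_i$ given its predecessors be at most a constant $u_i$. Then $\Pr(\sum_i(W_i-u_i)>m\delta)\le e^{-2m\delta^2}$ for all $\delta>0$.
- **F4** [13]. For all $d$ and $\delta>0$ there is a $k$ with the following property. Given a class of VC dimension at most $d$ and a finite list of points, we can choose $k$ entries of the list (a *net*, repetitions allowed) such that any event in the class that contains more than a fraction $\delta$ of the list meets the net.

## 3 Epistemic Independence Is Sufficient

In this section, $\underline P_N$ is any coherent lower prevision with marginals $\underline P_i$ that is productive or a many-to-one independent product. By Prop. 1, its credal set is included in $\mathscr M_{\mathscr E}$.

### 3.1 Symmetrisation

Instead of using a second sample, we split the given sample at random, and use one part to predict the other. Random splitting is familiar from decoupling [10] and from transductive learning [17]. Here the predictions need not be precise: it is enough that they lie below the upper previsions.

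**Theorem 1 (Symmetrisation).** *Let $\mathscr G$ be a non-empty, uniformly bounded class of gambles on $\mathscr X$, and let $\Phi\colon\mathbb R\to\mathbb R$ be convex and non-decreasing. Then*

$$\overline P_N\Big(\Phi\Big(\sup_{g\in\mathscr G}\sum_{i\in N}[g(X_i)-\overline P_i(g)]\Big)\Big)\le\overline P_N\Big(\mathbb E_\sigma\Phi\Big(2\sup_{g\in\mathscr G}\sum_{i\in N}\sigma_ig(X_i)\Big)\Big). \tag{2}$$

*Proof.* Fix $Q$ in the credal set of $\underline P_N$. For a sign vector $\sigma$, let $I(\sigma):=\{i\colon\sigma_i=1\}$, and

$$S_\sigma(g):=\sum_{i\in I(\sigma)}g(X_i)-\sum_{o\in N\setminus I(\sigma)}\overline P_o(g),\qquad W_\sigma:=2\sup_{g\in\mathscr G}\sum_{i\in N}\sigma_ig(X_i).$$

For $o\notin I(\sigma)$, Eq. (1) gives $Q(g(X_o)|X_{I(\sigma)})\le\overline P_o(g)$. So at every sample of positive $Q$-probability, and for all $g\in\mathscr G$,

$$2S_\sigma(g)\le 2Q\Big(\sum_{i\in N}\sigma_ig(X_i)\Big|X_{I(\sigma)}\Big)\le Q(W_\sigma|X_{I(\sigma)}).$$

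Each index belongs to $I(\sigma)$ with probability $1/2$, so $\mathbb E_\sigma[2S_\sigma(g)]=\sum_i[g(X_i)-\overline P_i(g)]$. Therefore

$$\sup_{g\in\mathscr G}\sum_{i\in N}[g(X_i)-\overline P_i(g)]\le\mathbb E_\sigma Q(W_\sigma|X_{I(\sigma)}).$$

Apply $\Phi$ to both sides. By Jensen's inequality, the right-hand side becomes at most $\mathbb E_\sigma Q(\Phi(W_\sigma)|X_{I(\sigma)})$, whose prevision under $Q$ is $Q(\mathbb E_\sigma\Phi(W_\sigma))$. Now maximise over $Q$. ∎

### 3.2 The Uniform Law

**Theorem 2 (Uniform law of large numbers).** *For every class $\mathscr F$ of $[0,1]$-valued maps, every $n$ and every $\varepsilon>0$:*

(i) $\overline P_N(D^*_{\mathscr F})\le2R_n(\mathscr F)$;

(ii) $\overline P_N\big(D^*_{\mathscr F}\ge2R_n(\mathscr F)+\varepsilon\big)\le e^{-n\varepsilon^2/8}$;

(iii) $\overline P_N(D^*_{\mathscr F})\le17\Delta_n^{\rm iid}(\mathscr F)$, *and therefore*

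$$\Delta_n^{\rm iid}(\mathscr F)\le\Delta_n^{\mathscr E}(\mathscr F)\le17\,\Delta_n^{\rm iid}(\mathscr F).$$

*In particular, a class of events obeys the uniform law under epistemic independence if and only if its VC dimension $d$ is finite, and then the error is $O(\sqrt{d/n})$.*

*Proof.* Let $\mathscr G$ be the closed convex hull of the restrictions to $\mathscr X$ of the elements of $\mathscr F\cup-\mathscr F$. The minimax theorem gives

$$nD^*_{\mathscr F}=n\min_{P\in\mathscr M_{\rm av}}\max_{g\in\mathscr G}[\hat P(g)-P(g)]=\max_{g\in\mathscr G}\sum_{i\in N}[g(X_i)-\overline P_i(g)].$$

For this class, $W_\sigma=2\|\sum_i\sigma_i\delta_{X_i}\|$. So (i) is Thm. 1 with $\Phi$ the identity, and it holds for any uniformly bounded $\mathscr F$.

For (ii), flipping one sign changes $W_\sigma$ by at most $4$. Thm. 1 and F2 give, for $\lambda>0$,

$$\overline P_N\big(\exp(\lambda nD^*_{\mathscr F})\big)\le\exp\big(2\lambda nR_n(\mathscr F)+2\lambda^2n\big).$$

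Apply Markov's inequality with $\lambda=\varepsilon/4$.

For (iii) we use standard desymmetrisation arguments. Adding a constant to each $f$ changes neither $D^*_{\mathscr F}$ nor $\Delta:=\Delta_n^{\rm iid}(\mathscr F)$. So we may assume that $\sup f=-\inf f$ for all $f\in\mathscr F$. Let $s:=\sup_{f\in\mathscr F}\sup|f|$ and $\beta:=\mathbb E|\frac1n\sum_j\sigma_j|$. Sampling from uniform distributions on two points shows that $s\beta\le\Delta$.

If $Y_1,\dots,Y_n$ are i.i.d. from $P$, then

$$\mathbb E\Big\|\frac1n\sum_j\sigma_j\delta_{Y_j}\Big\|\le\mathbb E\Big\|\frac1n\sum_j\sigma_j(\delta_{Y_j}-P)\Big\|+s\beta\le3\Delta. \tag{3}$$

To see the last inequality, split the sum according to the signs. Each of the two parts is, up to its sign, a conditional expectation of $\frac1n\sum_j(\delta_{Y_j}-P)$, so its expected norm is at most $\Delta$.

Now fix $x\in\Omega^n$, and let $Y_j:=x_{J_j}$, where the $J_j$ are independent uniform indices. Then $\sum_j\sigma_j\delta_{Y_j}=\sum_i\xi_i\delta_{x_i}$, with $\xi_i:=\sum_{j\colon J_j=i}\sigma_j$. The distribution of $(\xi_i)_i$ is invariant under changes of sign of its components. Also, $\mathbb E|\xi_i|$ does not depend on $i$, and is at least the probability $(1-1/n)^{n-1}\ge1/e$ that $i$ is drawn exactly once. Averaging over the $|\xi_i|$, Jensen's inequality shows that the left-hand side of Eq. (3) is at least $e^{-1}\mathbb E_\sigma\|\frac1n\sum_i\sigma_i\delta_{x_i}\|$.

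Hence $R_n(\mathscr F)\le3e\Delta$, and (i) gives $\overline P_N(D^*_{\mathscr F})\le6e\Delta\le17\Delta$. The lower bound on $\Delta_n^{\mathscr E}$ follows by taking equal linear marginals. The last claim follows from F1. ∎

### 3.3 Precise Models and Statistical Procedures

Thm. 2 says that a class with small $R_n$ sees the sample as if it came from a product of elements of the marginal credal sets. This has consequences for non-linear statistics too.

**Proposition 2.** *Let $h\colon\mathscr X^k\to[0,1]$, and let $\mathscr F$ consist of the gambles obtained by fixing all arguments of $h$ but one. Let $V:=n^{-k}\sum_{i_1,\dots,i_k\in N}h(X_{i_1},\dots,X_{i_k})$. Then $0\le\overline E_N(V)-\overline S_N(V)\le4kR_n(\mathscr F)$.*

*Proof.* The first inequality holds because $\mathscr M_{\mathscr E}$ contains all products. Write $P^k$ for the $k$-fold product of $P$, so $V=\hat P^k(h)$. Replacing the factors one at a time gives $|V-P^k(h)|\le k\|\hat P-P\|$. Let $v$ be the maximum of $P^k(h)$ on $\mathscr M_{\rm av}$, attained at $\frac1n\sum_iP_i$. Then $V\le v+kD^*_{\mathscr F}$, so $\overline E_N(V)\le v+2kR_n(\mathscr F)$. Applying Thm. 2(i) to the linear marginals $P_i$ gives $\overline S_N(V)\ge(\times_iP_i)(V)\ge v-2kR_n(\mathscr F)$. ∎

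The next result does not require a uniform law. Consider a procedure that turns $m$ observations into a decision $\alpha(y_1,\dots,y_m)$. Let $\ell(a,P)$ be the loss of decision $a$ when the sampling distribution is $P$.

**Theorem 3 (Transfer of guarantees).** *Assume that each $\ell(a,\cdot)$ is convex, and $\Lambda$-Lipschitz for the total variation distance. Assume also that, for every $P$ on $\mathscr X$, the expected loss of $\alpha$ on an i.i.d. sample from $P$ is at most $r$. If $J_1,\dots,J_m$ are drawn independently and uniformly from $N$, then*

$$\overline P_N\Big(\mathbb E_J\min_{P\in\mathscr M_{\rm av}}\ell\big(\alpha(X_{J_1},\dots,X_{J_m}),P\big)\Big)\le r+\Lambda\frac mn.$$

*Proof.* Let $X_N$ have distribution $Q\in\mathscr M_{\mathscr E}$ and be independent of $J$. Put $a:=\alpha(X_{J_1},\dots,X_{J_m})$ and $I:=\{J_1,\dots,J_m\}$. Given $X_N$, the arguments of $\alpha$ are i.i.d. from $\hat P$, so $\mathbb E\ell(a,\hat P)\le r$.

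Let $P'$ be the conditional expectation of $\hat P$ given $J$ and $X_I$. These determine $a$, so convexity gives $\mathbb E\ell(a,P')\le r$. By Eq. (1), $P'=\frac1n(\sum_{i\in I}\delta_{X_i}+\sum_{o\in N\setminus I}P_o)$ for some $P_o\in\mathscr M_o$. So $P'$ is within distance $m/n$ of $\mathscr M_{\rm av}$. ∎

Examples of such losses are the excess risk $P(f_a)-\inf_{f\in\mathscr F}P(f)$ of a learning rule, and the total variation error of an estimate of $P$. The guarantee refers to an element of $\mathscr M_{\rm av}$ that depends on the data. This is to be expected, since $\mathscr M_{\mathscr E}$ contains mixtures of different product models.

## 4 Epistemic Independence Is Necessary

Both converses rest on one construction, which adapts Shamir's secret sharing [16]. Each variable holds a secret that can be recovered from $a$ earlier and $b$ later variables, and is hidden if either number is smaller.

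**Lemma 1.** *Let $a,b\ge0$ be integers with $a+b\ge1$, and let $q>n$ be prime. Assume that for every $(I,o)\in\mathscr J$ within $N$, the set $I$ has fewer than $a$ elements before $o$, or fewer than $b$ elements after $o$. Then there are a finite set $\mathscr X$, a class $\mathscr A$ of events, a common marginal $\underline P$ and a $Q\in\mathscr M_{\mathscr J}$ such that:*

(i) *$\overline P(A)\le1/q$ for all $A\in\mathscr A$;*

(ii) *with $Q$-probability one, some $A\in\mathscr A$ contains the whole sample;*

(iii) *among any $a+b+1$ distinct points of an event in $\mathscr A$, there is one that belongs to every event in $\mathscr A$ containing the others. In particular, the VC dimension of $\mathscr A$ is at most $a+b$.*

*Proof.* Identify $N$, preserving its order, with $\{1,\dots,n\}$, and regard these numbers as elements of the field $\mathbb F_q$. For each $i$, draw polynomials $u_i$ and $v_i$ over $\mathbb F_q$, uniformly among those of degree less than $a$ and less than $b$, respectively. All draws are independent, and a polynomial of degree less than $0$ is zero. Let $\mathscr X:=N\times\mathbb F_q^n$ and

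$$X_i:=\big(i;\ v_1(i),\dots,v_{i-1}(i),\ u_i(i)+v_i(i),\ u_{i+1}(i),\dots,u_n(i)\big).$$

Let $Q$ be the distribution of $X_N$, and let $\mathscr A$ consist of all possible values of the set $\{X_1,\dots,X_n\}$. Then (ii) holds.

Consider $(I,o)\in\mathscr J$ within $N$, and suppose that $I$ has fewer than $a$ elements before $o$. Then $X_I$ depends on $u_o$ only through its values at fewer than $a$ points, all different from $o$. So $u_o(o)$ is uniformly distributed given $X_I$ and $v_o$, and hence $u_o(o)+v_o(o)$ is uniformly distributed given $X_I$. In the other case we reach the same conclusion using $v_o$.

Each $A\in\mathscr A$ contains just one point with index $o$, so $Q(X_o\in A|X_I)\le1/q$. Take as common credal set all $P$ such that $P(A)\le1/q$ for every $A\in\mathscr A$. It contains the conditional distributions just considered. So it is non-empty, (i) holds, and $Q\in\mathscr M_{\mathscr J}$.

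For (iii), the given points have distinct indices. Let $o$ be the index that has $a$ of the others before it and $b$ after it. By interpolation, the $a$ earlier points determine all $u_j$ with $j\ge o$, and the $b$ later points determine all $v_j$ with $j\le o$. Together they determine the point with index $o$. ∎

We can now characterise epistemic independence by an inequality that does not mention conditioning.

**Theorem 4.** *Consider an irrelevance structure $\mathscr J$ and a finite set $N$. Eq. (2), with $\overline E_{\mathscr J}$ in place of $\overline P_N$ and with $\Phi$ the identity, holds for all $\mathscr X$, all marginals and all $\mathscr G$ if and only if $N$ is independent for $\mathscr J$.*

*Proof.* Sufficiency is Thm. 1. If $N$ is not independent, then $n\ge2$ and $(N\setminus\{o\},o)\notin\mathscr J$ for some $o\in N$. Renumber the variables so that $o$ comes last. Apply Lemma 1 with $a=n-1$, $b=0$ and $q>n2^{n-1}$, and take $\mathscr G=\mathscr A$.

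The left-hand side of Eq. (2) is at least $n-n/q$. For any sample, $\sup_A\sum_i\sigma_i\mathbb I_A(x_i)\le|I(\sigma)|$. Since no $n$ points are shattered, the difference is at least $1$ for at least one $\sigma$. So the right-hand side is at most $n-2^{1-n}<n-n/q$. ∎

The VC theorem is asymptotic, so it can survive the loss of some judgements. The next result says exactly which ones.

**Theorem 5.** *For any irrelevance structure $\mathscr J$, the following are equivalent:*

(i) *every class of events with finite VC dimension obeys the uniform law under $\mathscr J$;*

(ii) *every class $\mathscr F$ of $[0,1]$-valued maps with $\Delta_n^{\rm iid}(\mathscr F)\to0$ obeys the uniform law under $\mathscr J$;*

(iii) *for every $k$ there is an $r$ such that any $r$ indices include $k$ that form an independent set for $\mathscr J$.*

*Proof.* Assume (iii), and fix $k$. By repeatedly removing independent sets of size $k$, we can partition any $N$ into such sets and a remainder of fewer than $r$ indices. On each of these sets, the marginal of any $Q\in\mathscr M_{\mathscr J}$ satisfies all judgements. The triangle inequality and Thm. 2(iii) give

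$$\Delta_n^{\mathscr J}(\mathscr F)\le17\Delta_k^{\rm iid}(\mathscr F)+r/n.$$

Letting first $n$ and then $k$ tend to infinity proves (ii). That (ii) implies (i) is the classical VC theorem.

Now assume that (iii) fails for some $k$, necessarily at least $2$. Then there are arbitrarily large sets in which every subset $K$ of size $k$ has an element $o$ with $(K\setminus\{o\},o)\notin\mathscr J$. Colour $K$ by the position of such an $o$ in $K$. By Ramsey's theorem, there are arbitrarily large sets $N$ all of whose subsets of size $k$ have the same colour.

For such an $N$, let that position be $a+1$, and let $b:=k-1-a$. The assumption of Lemma 1 holds. Indeed, a judgement in $\mathscr J$ within $N$ with at least $a$ earlier and $b$ later indices could be reduced to one with exactly these numbers, which the colouring excludes.

Let $\Omega$ be the disjoint union of the spaces that Lemma 1 provides for a sequence of such sets $N$ of increasing size, and let $\mathscr A$ be the union of the corresponding classes. Property (iii) of the lemma is preserved, so $\mathscr A$ has VC dimension at most $k-1$. But $\Delta_n^{\mathscr J}(\mathscr A)\ge1/2$ for infinitely many $n$, so (i) fails. ∎

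Call $\mathscr J$ *order-invariant* if membership of $(I,o)$ depends only on how many elements of $I$ come before $o$, and how many after. For such a structure, (iii) says that all judgements are present.

**Corollary 1.** *Epistemic independence is the only order-invariant irrelevance structure under which all classes of finite VC dimension obey the uniform law.*

## 5 Classes of a Given Dimension

The dimension of the classes in Lemma 1 grows with the number of variables needed to recover a secret. This suggests that fewer judgements might do for a fixed dimension.

**Definition 3 (Look-ahead).** *For $b\ge0$, the structure $\mathscr L_b$ consists of all judgements $(I,o)$ such that at most $b$ elements of $I$ come after $o$.*

So $\mathscr L_0$ is forward irrelevance, and the $\mathscr L_b$ increase to $\mathscr E$. They are order-invariant, so we take $N=\{1,\dots,n\}$.

**Theorem 6.** *Let $d\ge1$.*

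(i) *If $b\ge2d$, then every class $\mathscr A$ of VC dimension at most $d$ obeys the uniform law under $\mathscr L_b$. For every $\varepsilon>0$ there are $\gamma>0$ and $n_0$, depending only on $d$ and $\varepsilon$, such that $\overline E_{\mathscr L_b}(D_{\mathscr A}>\varepsilon)\le e^{-\gamma n}$ for all marginals and all $n\ge n_0$.*

(ii) *If $b\le2d-2$, then some class $\mathscr A$ of VC dimension $d$ does not obey the uniform law under $\mathscr L_b$. For every $n$ there is a common marginal such that $\overline E_{\mathscr L_b}(D_{\mathscr A}\ge\frac1{4d})\ge\frac12$.*

*Hence $\mathscr L_{2k}$ yields the uniform law for all classes of VC dimension $d$ if and only if $k\ge d$.*

The case $d=1$ of (ii) shows that forward irrelevance, although sufficient for the weak law, can fail to give a uniform law already in dimension one.

### 5.1 Looking $2d$ Variables Ahead

We show that, on most blocks of the sample, an event can be approximately reconstructed from earlier observations and $2d$ later ones. This is a form of sample compression [11]. An extra difficulty is that the reconstructed event must have nearly the same upper probability as the original one.

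The following lemma provides the reconstruction. Its proof uses bounded alternation along indiscernible sequences, a model-theoretic idea that also underlies the honest definitions of Chernikov and Simon [5].

**Lemma 2.** *For all $d$ and $k$ there is an $L$ with the following property. Let $\mathscr B$ be a class of VC dimension at most $d$ that contains $\emptyset$, and let $Y_l=\{y_{l,1},\dots,y_{l,k}\}$ for $l=1,\dots,L$, with repetitions allowed. Then there are an index $l$, a set $T\subseteq\bigcup_{j>l}Y_j$ with $|T|\le2d$, and a $G\in\mathscr B$, such that every event in $\mathscr B$ that agrees with $G$ on $T\cup\bigcup_{j<l}Y_j$ is disjoint from $Y_l$.*

*Proof.* Consider indices $i_0<\dots<i_d$. For each $j=(j_0,\dots,j_d)\in\{1,\dots,k\}^{d+1}$, choose a pattern $\pi(j)\in\{0,1\}^{d+1}$ that no event in $\mathscr B$ realises on $(y_{i_0,j_0},\dots,y_{i_d,j_d})$. Colour the set of indices by the map $\pi$. The number of colours depends only on $d$ and $k$. So for large enough $L$, Ramsey's theorem provides indices

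$$l_0'<l_0<l_1'<l_1<\dots<l_d'<l_d,$$

any $d+1$ of which have the same colour $\pi$.

Suppose that the conclusion fails. Start with $G_{d+1}:=\emptyset$ and $T_{d+1}:=\emptyset$. For $r=d,\dots,0$, apply the failure to $l_r$, $T_{r+1}$ and $G_{r+1}$. It gives a $G_r\in\mathscr B$ that agrees with $G_{r+1}$ on $T_{r+1}\cup\bigcup_{j<l_r}Y_j$ and contains some point $y_{l_r,j_r}$. Put

$$T_r:=T_{r+1}\cup\{y_{l_r',j_r},\,y_{l_r,j_r}\}.$$

Each step is legitimate, since $T_{r+1}$ consists of at most $2(d-r)$ points of sets $Y_j$ with $j>l_r$.

By induction, $G_r$ is disjoint from $\bigcup_{j<l_r}Y_j$, so it does not contain $y_{l_r',j_r}$. The subsequent steps preserve membership on $T_r$. Hence, for every $r$, the event $G_0$ contains $y_{l_r,j_r}$ but not $y_{l_r',j_r}$. By choosing $i_r\in\{l_r',l_r\}$ suitably, we can therefore make $G_0$ realise the pattern $\pi(j_0,\dots,j_d)$. This is a contradiction. ∎

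*Proof of Thm. 6(i).* Fix $Q\in\mathscr M_{\mathscr L_b}$, and restrict all events to $\mathscr X$. Let $\delta:=\varepsilon/5$, and take $k$ from F4 and $L$ from Lemma 2. Put $M:=\lceil L/\delta\rceil$ and $m:=\lfloor n/M\rfloor$, with $n$ large. Split $N$ into consecutive blocks $N_1,\dots,N_M$ of size $m$, and a remainder of fewer than $M$ indices.

Let $\hat P_l$ be the empirical distribution of block $l$, and let $u_l(A):=\frac1m\sum_{i\in N_l}\overline P_i(A)$. Partition $\mathscr A$ into at most $(1+1/\delta)^M$ *cells*, according to the numbers $\lfloor u_l(A)/\delta\rfloor$, $l=1,\dots,M$. Order each cell arbitrarily.

A *description* consists of:

- a cell $\mathscr C$ and a block number $l$;
- a set $I\subseteq N\setminus N_l$ of at most $kL$ indices, at most $2d$ of which come after $N_l$;
- a subset $I_1\subseteq I$.

There are at most $(1+1/\delta)^MM(2n+1)^{kL}$ descriptions. A description *selects* the first $H\in\mathscr C$ such that $\{i\in I\colon X_i\in H\}=I_1$, or the first event of $\mathscr C$ if there is none. So $H$ is a function of $X_I$.

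For each $o\in N_l$, the judgement $(I\cup\{i\in N_l\colon i<o\},o)$ belongs to $\mathscr L_b$. Applying F3 conditionally on $X_I$ therefore gives

$$Q\big(\hat P_l(H)>u_l(H)+\delta\big)\le e^{-2m\delta^2}.$$

Call a sample *regular* if $\hat P_l(H)\le u_l(H)+\delta$ for all descriptions. By the union bound, the probability of an irregular sample decreases exponentially in $n$, with constants that depend only on $d$ and $\varepsilon$.

Fix a regular sample $x$ and an event $A$, in a cell $\mathscr C$. Call block $l$ *bad* if $\hat P_l(A)>u_l(A)+3\delta$. Suppose there are $L$ bad blocks. The class $\mathscr B:=\{A\triangle H\colon H\in\mathscr C\}$ of symmetric differences contains $\emptyset$ and has VC dimension at most $d$. Use F4 to choose a net for $\mathscr B$ in each of these $L$ blocks. Applying Lemma 2 to these nets, we obtain a bad block $l$, a set $T$ and an event $G\in\mathscr B$.

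Let $I$ consist of the indices of the net points before block $l$, and of one index for each point of $T$, taken from the later nets. Let $I_1:=\{i\in I\colon x_i\in A\triangle G\}$. This defines a description. Since $A\triangle G\in\mathscr C$, the selected event $H$ agrees with $A\triangle G$ at all $x_i$, $i\in I$. So $A\triangle H$ agrees with $G$ there, and it must miss the net of block $l$. Hence $\hat P_l(A\triangle H)\le\delta$, and

$$\hat P_l(A)\le\hat P_l(H)+\delta\le u_l(H)+2\delta\le u_l(A)+3\delta.$$

This contradicts the fact that block $l$ is bad.

So there are fewer than $L$ bad blocks. For $n\ge M/\delta$ it follows that

$$\sum_{i\in N}[\mathbb I_A(x_i)-\overline P_i(A)]\le3\delta n+Lm+M\le\varepsilon n.$$

This holds for all $A\in\mathscr A$ and every regular sample. The same argument, applied to the complements of the events in $\mathscr A$, bounds the deviations below the lower probabilities. ∎

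### 5.2 Looking $2d-2$ Variables Ahead

Let $\Omega$ be the set of closed axis-parallel half-spaces in $\mathbb R^d$. For $g\in\mathbb R^d$, let $A_g$ be the set of those half-spaces that contain $g$, and let $\mathscr A:=\{A_g\colon g\in\mathbb R^d\}$. This class has VC dimension $d$. Indeed, half-spaces belonging to different axes are shattered, whereas two that belong to the same axis show at most three patterns.

Our observations will be sides of a shrinking random box. Any $2d-2$ later sides either miss an axis, and then hide the position of the box, or meet two axes only once, and then hide its shape. Two boxes of the same volume but very different shapes have a tiny intersection, which a sparse random set of points will usually avoid. Random points and boxes of many shapes are used for a different purpose in [4].

*Proof of Thm. 6(ii).* It suffices to consider $b=2d-2$. Fix $n$, and let $c:=1-\frac1{4d}$.

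*Step 1: the boxes.* The parameters $\theta_1,\dots,\theta_n\in(0,\frac14]$ will be chosen in Step 3. For each $t\in N$, make the following draws, all independently:

- for each pair of axes, a fair coin that picks one of the two;
- for each axis $p$, a number $U_t^p$ uniform on $[0,\frac12]$;
- a side $s_t$, uniform among the $2d$ sides of a box.

Let $w_t^p$ be the number of coins that pick $p$ at time $t$. Starting from $B_0:=[0,1]^d$, define $B_t:=\prod_p[a_t^p,a_t^p+\lambda_t^p]$ by

$$a_t^p:=a_{t-1}^p+U_t^p\lambda_{t-1}^p,\qquad\lambda_t^p:=\theta_t^{\,1+w_t^p}\lambda_{t-1}^p.$$

The boxes are nested, and $B_t$ has the deterministic volume $V_t:=(\theta_1\cdots\theta_t)^{d(d+1)/2}$. Let $H_t\in\Omega$ be the half-space that includes $B_t$ and bounds it on side $s_t$.

*Step 2: what the other observations reveal.* Fix $(I,t)\in\mathscr L_b$ within $N$. We construct a $\sigma$-field $\mathcal G$ for which the $H_i$, $i\in I$, are measurable, an event $G\in\mathcal G$ with $\Pr(G)\ge1-4\theta_t$, and a $\mathcal G$-measurable, possibly empty, box $C$ of volume at most $\theta_tV_t$. They will be such that, for every $g\in\mathbb R^d$,

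$$\Pr(g\in H_t|\mathcal G)\le c\quad\text{almost surely on }G\cap\{g\notin C\}. \tag{4}$$

Let $T:=\{i\in I\colon i>t\}$, and work conditionally on the sides $s_j$, $j\in T$. In both cases below, $s_t$ is independent of $\mathcal G$ and $B_t$ jointly. A point outside $B_t$ lies outside at least one of its $2d$ bounding half-spaces. So it suffices to show that $\Pr(g\in B_t|\mathcal G)\le\frac12$ on $G\cap\{g\notin C\}$.

Suppose first that some axis $p$ is used by no $H_j$, $j\in T$. Let $\mathcal G$ be generated by all draws except $s_t$ and $U_t^p$. Then $\Pr(g\in B_t|\mathcal G)\le2\theta_t\le\frac12$ for every $g$. We take $G$ to be the sure event, and $C:=\emptyset$.

Otherwise, since $|T|\le2d-2$, there are two axes $p\ne q$ that are each used exactly once. The boundary of the one $H_j$, $j\in T$, that uses axis $p$ has position

$$a_{t-1}^p+\lambda_{t-1}^pZ^p,\quad\text{where }Z^p:=U_t^p+W^p.$$

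Here $W^p\lambda_{t-1}^p$ is the distance from $a_t^p$ to that boundary. It is a function of the coins, of $s_j$ and of the $U_i^p$ with $i>t$. Nesting gives $0\le W^p\le\theta_t$. Define $Z^q$ and $W^q$ in the same way.

Let $\xi$ be the coin for the pair $\{p,q\}$ at time $t$. Let $\mathcal G$ be generated by $Z^p$, $Z^q$, and all draws except $s_t$, $U_t^p$, $U_t^q$ and $\xi$. These four draws affect neither the earlier half-spaces nor the later ones on other axes. So all $H_i$, $i\in I$, are $\mathcal G$-measurable.

Let $G$ be the event that $(Z^p,Z^q)\in[\theta_t,\frac12]^2$. Given $\xi$ and the draws retained in $\mathcal G$, the pair $(Z^p,Z^q)$ has density $4$ throughout this square. Hence $\Pr(G)=(1-2\theta_t)^2\ge1-4\theta_t$, and on $G$ the coin $\xi$ is still fair given $\mathcal G$.

Together, $\mathcal G$ and $\xi$ determine $B_t$. So on $G$ there are two equally likely candidates for $B_t$. Let $C$ be their intersection on $G$, and empty elsewhere. Both candidates have volume $V_t$, and along axis $p$ one of them is $\theta_t$ times as long as the other. So $C$ has volume at most $\theta_tV_t$. A point outside $C$ belongs to at most one candidate, which proves Eq. (4).

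*Step 3: the marginal.* Let $\Gamma$ consist of $\lceil2/V_n\rceil\le3/V_n$ independent uniform points of $[0,1]^d$, independent of all previous draws. Then $\Pr(\Gamma\cap B_n=\emptyset)\le e^{-2}$.

For a judgement $(I,t)$ as in Step 2, let $F_{I,t}$ be the event that $G$ fails or $\Gamma$ meets $C$. Then

$$\Pr(F_{I,t})\le4\theta_t+3\theta_tV_t/V_n.$$

The ratio $V_t/V_n$ depends only on $\theta_{t+1},\dots,\theta_n$. So we can choose $\theta_n,\theta_{n-1},\dots,\theta_1$, in this order, to make every such bound at most $c^n/(10n2^n)$. There are at most $n2^n$ judgements within $N$, and $e^{-2}+\frac1{10}<\frac14$. We can therefore fix a value of $\Gamma$ for which

$$\Pr(\Gamma\cap B_n=\emptyset)+c^{-n}\sum_{(I,t)}\Pr(F_{I,t})<\frac14. \tag{5}$$

Let $\mathscr X\subseteq\Omega$ contain one representative half-space for each possible intersection with $\Gamma$. This finite set includes a half-space $*$ that misses $\Gamma$. As common marginal, take the credal set

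$$\mathscr M:=\{P\colon P(A_g)\le c\text{ for all }g\in\Gamma\},$$

which contains $\delta_*$. Let $X_t$ be the representative of $H_t$, and let $Q_0$ be the distribution of $X_N$. If $g\in\Gamma\cap B_n$, then $A_g$ contains the whole sample. So $Q_0(D_{\mathscr A}\ge\frac1{4d})\ge\frac34$.

*Step 4: satisfying the judgements exactly.* A distribution $Q$ belongs to $\mathscr M_{\mathscr L_b}$ if and only if

$$Q(X_I=x_I,\,X_t\in A_g)-c\,Q(X_I=x_I)\le0 \tag{6}$$

for all $(I,t)\in\mathscr L_b$ within $N$, all $x_I$ and all $g\in\Gamma$. Let $v(I,t,x_I)$ be the probability that $X_I=x_I$ and $F_{I,t}$ both occur. By Eq. (4), the left-hand side of Eq. (6) is at most $v(I,t,x_I)$ for $Q=Q_0$.

Let $R_{x_I}$ be the product distribution with factors $c\delta_{x_i}+(1-c)\delta_*$ for $i\in I$, and $\delta_*$ for $i\notin I$. All its factors belong to $\mathscr M$, so it satisfies every instance of Eq. (6). For the instances given by $(I,t,x_I)$, its left-hand side is $-cR_{x_I}(X_I=x_I)\le-c^n$. It follows that the measure

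$$Q_1:=Q_0+c^{-n}\sum_{(I,t)}\sum_{x_I}v(I,t,x_I)R_{x_I}$$

satisfies every instance of Eq. (6). By Eq. (5), its total mass is at most $\frac54$. Normalising it gives an element of $\mathscr M_{\mathscr L_b}$ under which $D_{\mathscr A}\ge\frac1{4d}$ has probability at least $\frac35$. ∎

## 6 Conclusions

For finite-valued variables, the distribution-free theory of uniform convergence can be based on judgements of irrelevance alone, and the worst-case error then grows by at most a constant factor. The symmetry of epistemic independence, which plays no part in the weak law, is essential here. Epistemic independence is the only collection of many-to-one judgements that guarantees the symmetrisation inequality, and the only order-invariant one that guarantees the VC theorem. For a fixed VC dimension $d$, the least sufficient look-ahead is $2d-1$ or $2d$.

We have not determined which of these two values is correct. The constants in Thm. 6(i) come from Ramsey's theorem, and we do not know whether a bounded look-ahead can give the rate $\sqrt{d/n}$. Finally, our characterisations concern the worst case over all marginals, and it remains to describe the classes that obey a uniform law for one given marginal.
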